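\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\pvec}{\mathbf{p}}
\newcommand{\qvec}{\mathbf{q}}
\newcommand{\dvec}{\mathbf{d}}
\newcommand{\hvec}{\mathbf{h}}
\newcommand{\yvec}{\mathbf{y}}
\newcommand{\onevec}{\mathbf{1}}
\newcommand{\zerovec}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}

\title[Optimal TV constants for Bernoulli products]{TV over Bernoulli products: optimal constants in the $\ell_2$ and singleton bounds}
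\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $0<\theta\le1/2$, and suppose that for every $i$ the segment joining $p_i$ to $q_i$ meets $[\theta,1-\theta]$. We prove that the total variation distance (TV) between the Bernoulli product measures with parameters $\pvec$ and $\qvec$ is at most
\[
\max_{k\in\{1,2,\dots\}}\frac{1-(1-\theta)^k}{\theta\sqrt k}\ \norm{\pvec-\qvec}_2 ,
\]
and that this dimension-free constant is attained for every $\theta$. At $\theta=1/2$ the hypothesis is the quasi-symmetry of Avital, Kontorovich and Salafatinos, who placed the optimal constant between $3/\sqrt8$ and $\sqrt2$. It equals $3/\sqrt8$, and we find all the extremal pairs. The same argument gives an optimal weighted $\ell_2$ bound for parameters in $[0,1/2]$. Finally, for $n\ge2$ coordinates with parameters at most $\lambda<1/n$, we show that the optimal constant with which the singleton slice bounds TV is $(1-\lambda)/(1-n\lambda)$.
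\end{abstract}

\maketitle

\section{Introduction}

A vector $\pvec\in[0,1]^n$ determines the product measure
\[
\Ber(\pvec):=\Ber(p_1)\otimes\cdots\otimes\Ber(p_n)
\]
on $\{0,1\}^n$. Exact evaluation of the total variation distance between two such measures is $\#\mathrm P$-hard \cite{BGM23}, so one looks for estimates in terms of the parameters. The simplest of these use the Euclidean norm. Kontorovich \cite{Kon25} bounded $\TV(\Ber(\pvec),\Ber(\qvec))$ from below by a universal multiple of $\min\{1,\norm{\pvec-\qvec}_2\}$, and from above by $\norm{\pvec-\qvec}_2$ when $\qvec=\onevec-\pvec$.

Avital, Kontorovich and Salafatinos \cite{AKS26} considered \emph{quasi-symmetric} pairs, for which $1/2$ lies weakly between $p_i$ and $q_i$ for all $i$, and proved
\begin{equation}\label{eq:sqrt2}
\TV(\Ber(\pvec),\Ber(\qvec))\ \le\ \sqrt2\,\norm{\pvec-\qvec}_2 .
\end{equation}
They observed that the pair $(1,1)$, $(\frac12,\frac12)$ rules out any constant below $3/\sqrt8\approx1.0607$. Their main theorem concerns $\pvec,\qvec\in[0,1/(2n)]^n$ with $n\ge2$, and states that
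\begin{equation}\label{eq:small}
\frac12\,\Delta_1\ \le\ \TV(\Ber(\pvec),\Ber(\qvec))\ \le\ \Big(2-\frac1n\Big)\Delta_1,
\end{equation}
where $\Delta_1$ is the $\ell_1$ distance between the restrictions of the two measures to the atoms of Hamming weight one.

Since then, Smirnov \cite{Smi26} and Avital, Kontorovich, Vershynin and Zou \cite{AKVZ26} have determined TV up to universal factors for all $\pvec,\qvec$. These results do not identify the best constants in \eqref{eq:sqrt2} or \eqref{eq:small}. For instance, Smirnov's upper bound and Jensen's inequality give
\begin{equation}\label{eq:smirnov}
\TV(\Ber(\pvec),\Ber(\qvec))^2\ \le\ \sum_{i:\,p_i\ne q_i}\frac{(p_i-q_i)^2}{p_i+q_i-2p_iq_i},
\end{equation}
which returns the factor $\sqrt2$ for quasi-symmetric pairs. For parameters in $[\theta,1-\theta]$, bounds of the form $O(\theta^{-1/2})\norm{\pvec-\qvec}_2$ are standard in distribution learning \cite{DKK19}. Renner \cite{Ren05} gave explicit bounds of this kind for identically distributed factors.

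This note finds the best constants in \eqref{eq:sqrt2} and \eqref{eq:small}, in each case as one member of a family of sharp inequalities.

\medskip\noindent\textbf{Main results.}
For $0<\theta\le1/2$, call $\pvec,\qvec\in[0,1]^n$ \emph{$\theta$-central} if
\[
\max\{p_i,q_i\}\ge\theta\quad\text{and}\quad\min\{p_i,q_i\}\le1-\theta\qquad\text{for all }i.
\]
This holds, for example, if $\qvec\in[\theta,1-\theta]^n$ and $\pvec$ is arbitrary. The $\frac12$-central pairs are exactly the quasi-symmetric ones.

\begin{theorem}[Central pairs: the optimal $\ell_2$ constant]\label{thm:main}
Let $0<\theta\le1/2$ and
\[
C(\theta):=\max_{k\in\{1,2,\dots\}}\frac{1-(1-\theta)^k}{\theta\sqrt k}.
\]
For every $n$ and all $\theta$-central $\pvec,\qvec\in[0,1]^n$,
\[
\TV(\Ber(\pvec),\Ber(\qvec))\ \le\ C(\theta)\,\norm{\pvec-\qvec}_2 .
\]
If $k$ attains the maximum, then in every dimension $n\ge k$ equality holds for some $\theta$-central pair with $\pvec\ne\qvec$.
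\end{theorem}

As $\theta\to0$, we have $\sqrt\theta\,C(\theta)\to\kappa$, where
\begin{equation}\label{eq:kappa}
\kappa:=\max_{x>0}\frac{1-e^{-x}}{\sqrt x}=0.6381\ldots
\end{equation}
For comparison, \eqref{eq:smirnov} yields the constant $\theta^{-1/2}$. The case $\theta=1/2$ closes the gap left in \cite{AKS26}.

\begin{corollary}[Quasi-symmetric pairs]\label{cor:quasi}
For all quasi-symmetric $\pvec,\qvec\in[0,1]^n$,
\[
\TV(\Ber(\pvec),\Ber(\qvec))\ \le\ \frac3{\sqrt8}\,\norm{\pvec-\qvec}_2 .
\]
For $\pvec\ne\qvec$, equality holds if and only if the vectors differ in exactly two coordinates and, on those coordinates, one vector equals $(\frac12,\frac12)$ and the other lies in $\{0,1\}^2$.
\end{corollary}

The method also applies when the coordinates have different scales.

\begin{theorem}[An optimal weighted bound]\label{thm:weighted}
For $\pvec,\qvec\in[0,1/2]^n$, put $d_i:=\max\{p_i,q_i\}$. Then
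\[
\TV(\Ber(\pvec),\Ber(\qvec))\ \le\ \kappa\,\bigg(\sum_{i:\,d_i>0}\frac{(p_i-q_i)^2}{d_i^2}\,\log\frac1{1-d_i}\bigg)^{1/2}.
\]
The constant $\kappa$ is optimal for every $n\ge2$.
\end{theorem}

The last theorem shows that neither constant in \eqref{eq:small} can be improved, and that the singleton slice ceases to control TV exactly at $1/n$.

\begin{theorem}[Singletons: the optimal constant and range]\label{thm:singleton}
Let $n\ge2$ and $0<\lambda<1/n$. For $\pvec,\qvec\in[0,\lambda]^n$,
\[
\frac12\,\Delta_1\ \le\ \TV(\Ber(\pvec),\Ber(\qvec))\ \le\ \frac{1-\lambda}{1-n\lambda}\,\Delta_1 .
\]
Both constants are optimal for all such $n$ and $\lambda$. On $[0,1/n]^n$, no constant multiple of $\Delta_1$ bounds TV from above.
\end{theorem}

The proof of Theorem~\ref{thm:main} has two main steps. First, we bound $\TV^2$ by a sum of two truncated divergences, one for the coordinates with $p_i<q_i$ and one for those with $p_i>q_i$. The inequality behind this step extends the sharp comparison of TV with $\chi^2$ (see \cite{RW09}) to two independent densities. The divergences are truncated forms of the Le Cam divergence with unequal priors. Second, we show that they can only increase when each coordinate is, at random, either erased or pushed to the boundary of $[0,1]$, with $\norm{\pvec-\qvec}_2^2$ preserved in expectation. The number of surviving coordinates is the source of the integer $k$. Comparison with an erasure channel is a familiar device in strong data processing \cite{PW17}; the work here lies in finding a divergence for which both steps are exact at the extremal pair.

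\section{Definitions and notation}

We write $[n]:=\{1,\dots,n\}$ and $x_+:=\max\{x,0\}$. Inequalities between vectors are coordinatewise, and all random variables take finitely many values. For $S\subseteq[n]$, let $P_S(\yvec):=\prod_{i\in S}y_i\prod_{i\notin S}(1-y_i)$. Thus
\begin{align*}
\TV(\Ber(\pvec),\Ber(\qvec))&=\frac12\sum_{S\subseteq[n]}\abs{P_S(\pvec)-P_S(\qvec)},\\
\Delta_1&=\sum_{i=1}^n\abs{P_{\{i\}}(\pvec)-P_{\{i\}}(\qvec)}.
\end{align*}
To \emph{reflect} coordinate $i$ is to replace $(p_i,q_i)$ by $(1-p_i,1-q_i)$. This preserves TV, $\norm{\pvec-\qvec}_2$ and $\theta$-centrality.

\begin{definition}[Two-point densities]
A \emph{density} is a nonnegative random variable with mean $1$. For $d\in[0,1)$ and $a\in[0,1]$, define the density
\[
R_{d,a}:=
\begin{cases}
1-a&\text{with probability }d,\\
1+ad/(1-d)&\text{with probability }1-d,
\end{cases}
\]
and put $Z_d:=R_{d,1}$.
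\end{definition}

Under $\Ber(d)$, the likelihood ratio of $\Ber(d(1-a))$ is distributed as $R_{d,a}$. We have $Z_0=1$, and a product of independent variables $Z_{d_i}$ is distributed as $Z_\tau$ with $\tau=1-\prod_i(1-d_i)$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Throughout this section $\theta\in(0,1/2]$ is fixed, and
\[
\rho:=\frac\theta{1-\theta}\le1,\qquad t_0:=\frac1{2-\theta}\le\frac23,\qquad \tau_k:=1-(1-\theta)^k .
\]
We use the functions
\[
f(z):=\frac{(1-z)_+^2}{1+\rho z}\quad(z\ge0),\qquad
G(\tau):=
\begin{cases}
\dfrac{t_0^2\,\tau}{2t_0-\tau},&0\le\tau\le t_0,\\[2ex]
\tau^2,&t_0\le\tau\le1 .
\end{cases}
\]
The ratio $G(\tau)/\tau^2$ is nonincreasing on $(0,1]$ and is at least $1$.

\begin{lemma}[Two independent densities]\label{lem:two}
Let $X,Y$ be independent densities and $t:=\frac12\E\abs{X-Y}$. For $m\ge0$, put $H_m(X):=\E(1+m-X)_+^2-m^2$. Then
\begin{align}
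(1+m)^2\,t&\le m^2+H_m(X)+H_m(Y)&&\text{if }m\ge1,\label{eq:two-a}\\
4t^2&\le H_1(X)+H_1(Y)&&\text{if }t\le1/2.\label{eq:two-b}
\end{align}
\end{lemma}

\begin{proof}
Put $\xi:=\min\{X-1,m\}$ and $\eta:=\min\{Y-1,m\}$. These are independent, take values in $[-1,m]$, and have nonpositive means. Moreover,
\[
t=1-\E\min\{X,Y\}\le-\E\min\{\xi,\eta\},
\]
and the variable $V:=m^2+\xi^2+\eta^2-2m(\xi+\eta)$ satisfies
\[
\E V=m^2+H_m(X)+H_m(Y).
\]

Let $m\ge1$ and $b:=1-1/m\in[0,1)$. We claim the pointwise inequality
\begin{equation}\label{eq:pointwise}
(1+m)^2\min\{\xi,\eta\}+V\ \ge\ \xi\eta\,(2m-b-b\xi-b\eta).
\end{equation}
By symmetry we may assume that $\eta\le\xi$. The left side minus the right side is then
\[
(1+b\eta)\,\xi^2-(1+\eta)(2m-b\eta)\,\xi+(1+\eta)(m^2+\eta).
\]
This quadratic in $\xi$ has a positive leading coefficient. Since $bm=m-1$, its discriminant equals
\[
b\,\eta^2(1+\eta)\big(b(1+\eta)-4(1+m)\big),
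\]
which is nonpositive for $-1\le\eta\le m$. This proves \eqref{eq:pointwise}. The right side of \eqref{eq:pointwise} has expectation
\[
(2m-b)\,\E\xi\,\E\eta-b\,\E[\xi^2]\,\E\eta-b\,\E\xi\,\E[\eta^2]\ \ge\ 0,
\]
and \eqref{eq:two-a} follows.

For every $m\ge0$ we also have
\[
4m\min\{\xi,\eta\}+V=(\abs{\xi-\eta}-m)^2+2\xi\eta,
\]
and therefore $4mt\le m^2+H_m(X)+H_m(Y)$. The quantity
\[
H_m(X)=\Var X-\E(X-1-m)_+^2
\]
is nondecreasing in $m$. Taking $m=2t\le1$ gives \eqref{eq:two-b}.
\end{proof}

We apply the lemma after a change of measure. For $s\in[1/2,1)$, set
\[
\omega_s:=1-\theta(1-s),\qquad z_s:=\frac{(1-\theta)(1-s)}{\omega_s},\qquad
D_s(X):=\omega_s\,\E f(z_sX)-s^2 .
\]
Note that $\omega_s\ge\omega_{1/2}=1/(2t_0)$.

\begin{lemma}[Splitting $\TV^2$]\label{lem:split}
Let $X,Y$ be independent densities and $T:=\frac12\E\abs{X-Y}$. There is an $s\in[1/2,1)$ such that
\begin{equation}\label{eq:split}
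T^2\ \le\ \frac{4s^2}{\omega_s^2}\big(D_s(X)+D_s(Y)\big).
\end{equation}
Furthermore, for all $s\in[1/2,1)$ and $\tau\in[0,1)$,
\begin{equation}\label{eq:onZ}
\frac{4s^2}{\omega_s^2}\,D_s(Z_\tau)\ \le\ G(\tau).
\end{equation}
\end{lemma}

\begin{proof}
Fix $s$ and let $w(x):=\omega_s+(1-\omega_s)x$. Write $\widetilde\E$ for expectation under the probability measure with density $w(X)w(Y)$. Under this measure, $\widetilde X:=X/w(X)$ and $\widetilde Y:=Y/w(Y)$ are independent densities, and
\[
\tfrac12\widetilde\E\big|\widetilde X-\widetilde Y\big|=\tfrac12\E\abs{Xw(Y)-Yw(X)}=\omega_sT .
\]
We have $w(x)=\omega_s(1+\rho z_sx)$ and $w(x)-(1-s)x=\omega_s(1-z_sx)$. Hence, with $m:=s/(1-s)\ge1$,
\begin{equation}\label{eq:tilt}
D_s(X)=\widetilde\E\big(1-(1-s)\widetilde X\big)_+^2-s^2=(1-s)^2H_m(\widetilde X),
\end{equation}
where $H_m$ is computed under the new measure. The same holds for $Y$.

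If $T\le t_0$, take $s=1/2$. Then $\omega_sT\le1/2$, and \eqref{eq:two-b} is exactly \eqref{eq:split}. If $T>t_0$, then $2s^2-\omega_sT$ is negative at $s=1/2$ and tends to $2-T>0$ as $s\to1$. Choose $s$ with $\omega_sT=2s^2$. By \eqref{eq:two-a},
\[
D_s(X)+D_s(Y)\ \ge\ \omega_sT-s^2=s^2=\frac{\omega_s^2T^2}{4s^2},
\]
which is again \eqref{eq:split}.

For \eqref{eq:onZ}, let $X=Z_\tau$ and $u:=\omega_s\tau$. Under the new measure, $\widetilde X$ vanishes with probability $u$ and is otherwise constant, so it is distributed as $Z_u$. By \eqref{eq:tilt},
\[
D_s(Z_\tau)=
\begin{cases}
u-s^2,&u\ge s,\\
(1-s)^2u/(1-u),&u\le s.
\end{cases}
\]
If $u\ge s$, then $4s^2(u-s^2)\le u^2$. If $1/2\le u\le s$, then
\[
4s^2(1-s)^2\le s(1-s)\le u(1-u).
\]
In both cases $4s^2D_s(Z_\tau)\le u^2\le\omega_s^2G(\tau)$. The case $u=0$ is trivial. If $0<u\le1/2$, then $u_0:=\tau/(2t_0)\le u\le1/2$, and
\[
4s^2D_s(Z_\tau)\le\frac{u^2}{4u(1-u)}\le\frac{u^2}{4u_0(1-u_0)}=\omega_s^2G(\tau).
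\qedhere
\]
\end{proof}

The next lemma is the reason for the denominator in $f$.

\begin{lemma}[Rounding one coordinate]\label{lem:round}
For $0<d\le\theta$, $a\in[0,1]$ and $z\ge0$,
\[
\E f(zR_{d,a})\ \le\ (1-a^2)f(z)+a^2\,\E f(zZ_d).
\]
\end{lemma}

\begin{proof}
Put $r:=d/(1-d)\le\rho\le1$ and
\[
\psi(a):=d\,f(z(1-a))+(1-d)f(z(1+ra))-f(z).
\]
We must show that $\psi(a)\le a^2\psi(1)$. This is trivial for $z=0$. For $z\ge1$, since $f$ is nonincreasing,
\[
\psi(a)=d\,f(z(1-a))\le d\,f(1-a)\le da^2=a^2\psi(1).
\]

Let $0<z<1$, and define $a_0>0$ by $z(1+ra_0)=1$. On $(0,1)$ the function
\[
-f'''(x)=\frac{6\rho(1+\rho)^2}{(1+\rho x)^4}
\]
is positive and decreasing. Thus, for $0<a<\min\{a_0,1\}$,
\[
\psi'''(a)=dz^3\big(-f'''(z(1-a))+r^2f'''(z(1+ra))\big)\ \ge\ 0 .
\]
Since $\psi(0)=\psi'(0)=0$, the ratio $\psi(a)/a^2=\int_0^1(1-x)\psi''(ax)\,dx$ is nondecreasing on $(0,\min\{a_0,1\}]$. This finishes the proof if $a_0\ge1$. Otherwise, it reduces the claim to $a_0\le a\le1$.

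In that range $f(z(1+ra))=0$. With $v:=1-a$, the claim becomes
\begin{equation}\label{eq:round-goal}
d\big(f(zv)-a^2\big)\ \le\ v(1+a)f(z).
\end{equation}
Write $c:=1-z$, so that $1-zv=a+cv$. Using $2ac-\rho za^2\le c^2/(\rho z)$, we obtain
\[
f(zv)-a^2=v\,\frac{2ac-\rho za^2+c^2v}{1+\rho zv}\ \le\ \frac{vc^2}{\rho z}=v\Big(1+\frac1{\rho z}\Big)f(z).
\]
Finally, $d/\rho\le1-d$ and $1/z\le1+ra$, so
\[
d\Big(1+\frac1{\rho z}\Big)\le d+(1-d)(1+ra)=1+da\le1+a .
\]
This proves \eqref{eq:round-goal}.
\end{proof}

\begin{theorem}[Comparison with boundary pairs]\label{thm:compare}
Let $\pvec,\qvec\in[0,1)^n$ have $d_i:=\max\{p_i,q_i\}>0$ for all $i$, and put $a_i:=\abs{p_i-q_i}/d_i$. Assume that each $i$ satisfies $d_i\le\theta$ or $a_i=1$. Let $\eps_i\sim\Ber(a_i^2)$ be independent, and set
\[
I:=\{i:p_i<q_i\},\qquad J:=\{i:p_i>q_i\},\qquad \sigma_A:=1-\prod_{i\in A}(1-\eps_id_i).
\]
Then
\[
\TV(\Ber(\pvec),\Ber(\qvec))^2\ \le\ \E G(\sigma_I)+\E G(\sigma_J).
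\]
\end{theorem}

\begin{proof}
Under $\Ber(\dvec)$, the likelihood ratios of $\Ber(\pvec)$ and $\Ber(\qvec)$ are
\[
X=\prod_{i\in I}R_{d_i,a_i},\qquad Y=\prod_{i\in J}R_{d_i,a_i},
\]
with all factors independent. The TV distance is $\frac12\E\abs{X-Y}$. Fix $s$ as in \eqref{eq:split}.

Replace the factors of $X$, one at a time, by independent variables $Z_{\eps_id_i}$. If $a_i=1$, the law of the factor does not change. Otherwise $d_i\le\theta$, and Lemma~\ref{lem:round}, applied conditionally on the other factors, shows that $\E f(z_sX)$ does not decrease. After all the replacements, the product is distributed as $Z_{\sigma_I}$ given the $\eps_i$. Hence \eqref{eq:onZ} gives
\[
\frac{4s^2}{\omega_s^2}\,D_s(X)\le\E G(\sigma_I).
\]
The same argument applies to $Y$ and $J$, and \eqref{eq:split} completes the proof.
\end{proof}

We now estimate $G$. Write $\ell(\tau):=\log\frac1{1-\tau}$.

\begin{lemma}[Bounds on $G$]\label{lem:G}
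For $\tau\in[0,1)$,
\begin{equation}\label{eq:G-log}
G(\tau)\le\kappa^2\,\ell(\tau).
\end{equation}
For $j\ge0$ and $d_1,\dots,d_j\in[\theta,1)$,
\begin{equation}\label{eq:G-l2}
G\Big(1-\prod_{i=1}^j(1-d_i)\Big)\ \le\ C(\theta)^2\sum_{i=1}^jd_i^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $F(\tau):=\tau^2/\ell(\tau)$, whose maximum on $(0,1)$ is $\kappa^2$. Put $\gamma:=2t_0-1\in(0,1/3]$. For $0\le x\le\ell(t_0)$,
\[
G(1-e^{-x})=t_0^2\Big(\frac{2t_0}{\gamma+e^{-x}}-1\Big).
\]
The second derivative in $x$ has the sign of $e^{-x}-\gamma$, and $e^{-x}\ge1-t_0\ge1/3$. So this function is convex and vanishes at $0$, whence
\begin{equation}\label{eq:G-low}
G(\tau)\le F(t_0)\,\ell(\tau)\qquad(0\le\tau\le t_0).
\end{equation}
For $\tau\ge t_0$ we have $G(\tau)=F(\tau)\ell(\tau)$. This proves \eqref{eq:G-log}.

Next we show that
\begin{equation}\label{eq:goodk}
F(\tau_k)\ge F(t_0)\qquad\text{for some integer }k\ge1 .
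\end{equation}
The derivative of $x\mapsto F(1-e^{-x})$ has the sign of $1+2x-e^x$. The latter function is concave, vanishes at $0$, and is positive at $\log3$. Hence $F$ is unimodal, and it increases on $(0,2/3]$. We use the values
\[
F(\tfrac58)<0.399<0.402<F(\tfrac{31}{40}),\qquad F(\tfrac23)<0.405<F(\tfrac34).
\]
If $\theta\le2/5$, then $t_0\le5/8$. The first $k$ with $\tau_k\ge5/8$ satisfies $\tau_k\le1-\frac38\cdot\frac35=\frac{31}{40}$, so $F(\tau_k)\ge F(5/8)\ge F(t_0)$. If $2/5\le\theta\le1/2$, then $\theta(2-\theta)^2\ge\frac{128}{125}>1$, so $t_0\le\tau_2\le3/4$. Hence $F(\tau_2)\ge\min\{F(t_0),F(3/4)\}=F(t_0)$. This proves \eqref{eq:goodk}.

It follows that
\begin{equation}\label{eq:G-int}
G(\tau_j)\le C(\theta)^2\theta^2j\qquad(j\ge1).
\end{equation}
Indeed, for $\tau_j\ge t_0$ this is the definition of $C(\theta)$. For $\tau_j<t_0$, \eqref{eq:G-low} and \eqref{eq:goodk} give $G(\tau_j)\le F(\tau_k)\ell(\tau_j)=j\tau_k^2/k\le C(\theta)^2\theta^2j$.

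Inequality \eqref{eq:G-l2} is trivial for $j=0$. For $j\ge1$, let $\bar d\ge\theta$ be the mean of the $d_i$ and put $\tau:=1-\prod_i(1-d_i)$. The AM--GM inequality and the concavity of $d\mapsto1-(1-d)^j$ give
\begin{equation}\label{eq:concave}
\tau_j\le\tau\le1-(1-\bar d)^j\le\tau_j\,\bar d/\theta .
\end{equation}
Since $G(\tau)/\tau^2$ is nonincreasing,
\[
G(\tau)\le G(\tau_j)\frac{\tau^2}{\tau_j^2}\le C(\theta)^2j\,\bar d^{\,2}\le C(\theta)^2\sum_{i=1}^jd_i^2 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\delta_i:=\abs{p_i-q_i}$. Since $C(\theta)\ge1$, we may assume that all $\delta_i<1$. Let $d_i:=\max\{\theta,\delta_i\}$.

The $\theta$-central pairs with the given difference $\pvec-\qvec$ form a box, with coordinates
\[
\max\{p_i,q_i\}\in[\,d_i,\ 1-d_i+\delta_i\,].
\]
Each $P_S(\pvec)-P_S(\qvec)$ is affine in each of these coordinates separately. So TV is separately convex, and its maximum over the box is attained at a vertex. At such a vertex, reflect the coordinates that are at their right endpoints. We obtain a pair with the same $\delta_i$ and with $\max\{p_i,q_i\}=d_i$ for all $i$.

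For this pair, each $i$ has $d_i=\theta$ or $a_i=\delta_i/d_i=1$. Apply Theorem~\ref{thm:compare}, and then apply \eqref{eq:G-l2} to the indices with $\eps_i=1$ in $I$ and in $J$. This gives
\begin{equation}\label{eq:final}
\TV^2\le\E G(\sigma_I)+\E G(\sigma_J)\le C(\theta)^2\,\E\sum_{i=1}^n\eps_id_i^2=C(\theta)^2\sum_{i=1}^n\delta_i^2 .
\end{equation}

For equality, take $(p_i,q_i)=(0,\theta)$ for $i\le k$ and $p_i=q_i=1/2$ for $i>k$. Then TV equals $\tau_k$ and $\norm{\pvec-\qvec}_2=\theta\sqrt k$.
\end{proof}

At $\theta=1/2$, the ratio $\tau_k/(\theta\sqrt k)$ takes the values $1$, $3/\sqrt8$, $7/\sqrt{48}$ for $k=1,2,3$, and is less than $1$ for $k\ge4$. So $C(1/2)=3/\sqrt8$, attained only at $k=2$. This is the inequality in Corollary~\ref{cor:quasi}; its equality cases are treated in the Appendix.

\section{Proof of Theorem \ref{thm:weighted}}

Delete the coordinates with $d_i=0$, and apply Theorem~\ref{thm:compare} with $\theta=1/2$. Since $\ell(\sigma_A)=\sum_{i\in A}\eps_i\ell(d_i)$, inequality \eqref{eq:G-log} gives
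\[
\TV(\Ber(\pvec),\Ber(\qvec))^2\le\kappa^2\,\E\big[\ell(\sigma_I)+\ell(\sigma_J)\big]=\kappa^2\sum_i a_i^2\,\ell(d_i),
\]
which is the stated bound.

The maximum in \eqref{eq:kappa} is attained at the positive root $x_*$ of $e^x=1+2x$, and $x_*<\log4$. For $n\ge2$, take $\pvec=\zerovec$ and $q_i=1-e^{-x_*/n}<1/2$ for all $i$. Then TV equals $1-e^{-x_*}=\kappa\sqrt{x_*}$, and so does the right side of the bound.\qed

\section{Proof of Theorem \ref{thm:singleton}}

Put $K:=(1-\lambda)/(1-n\lambda)$. We use the singleton masses as coordinates. For $g>0$ and $\hvec\in[0,\infty)^n$, define
\[
\Phi(g,\hvec):=g\prod_{i=1}^n\Big(1+\frac{h_i}g\Big),\qquad y_i:=\frac{h_i}{g+h_i}.
\]
Whenever $\Phi(g,\hvec)=1$, we have
\begin{equation}\label{eq:masses}
P_S(\yvec)=g^{1-|S|}\prod_{i\in S}h_i\qquad(S\subseteq[n]).
\end{equation}
Let $g(\hvec)$ denote the largest root of $\Phi(\cdot,\hvec)=1$, when it exists, and let $\yvec(\hvec)$ be the corresponding parameter vector. Write $\hvec^{\pvec}:=(P_{\{i\}}(\pvec))_{i\in[n]}$.

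\begin{lemma}[Lowering the singleton masses]\label{lem:lower}
Let $\pvec\in[0,\lambda]^n$ and $\zerovec\le\hvec\le\hvec^{\pvec}$. Then $g(\hvec)$ exists, and
\[
\TV\big(\Ber(\pvec),\Ber(\yvec(\hvec))\big)\le K\,\norm{\hvec^{\pvec}-\hvec}_1 .
\]
\end{lemma}

\begin{proof}
Put $g_0:=P_\emptyset(\pvec)$. At the point $(g_0,\hvec^{\pvec})$ we have $\yvec=\pvec$ and $\Phi=1$. In general,
\[
\frac{\partial\log\Phi}{\partial g}=\frac{1-\sum_jy_j}g,\qquad
\frac{\partial\log\Phi}{\partial h_i}=\frac{1-y_i}g .
\]
If $g\ge g_0$ and $\hvec\le\hvec^{\pvec}$, then $\yvec\le\pvec$, so the first derivative is positive. Also $\Phi(g_0,\hvec)\le1\le\Phi(1,\hvec)$. There is therefore exactly one root in $[g_0,\infty)$, and it is $g(\hvec)$. In particular, $g(\hvec^{\pvec})=g_0$. By the implicit function theorem,
\[
-\frac{\partial g}{\partial h_i}=\frac{1-y_i}{1-\sum_jy_j}=1+\frac{\sum_{j\ne i}y_j}{1-\sum_jy_j}\ \le\ 1+\frac{(n-1)\lambda}{1-n\lambda}=K
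\]
throughout the box $\zerovec\le\hvec\le\hvec^{\pvec}$.

By \eqref{eq:masses}, $P_S(\yvec(\hvec))\le P_S(\pvec)$ for every nonempty $S$. Hence the TV distance is the excess mass at the empty set, namely $g(\hvec)-g(\hvec^{\pvec})\le K\norm{\hvec^{\pvec}-\hvec}_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:singleton}]
Let $\hvec$ be the coordinatewise minimum of $\hvec^{\pvec}$ and $\hvec^{\qvec}$. Lemma~\ref{lem:lower} and the triangle inequality give
\[
\TV(\Ber(\pvec),\Ber(\qvec))\le K\big(\norm{\hvec^{\pvec}-\hvec}_1+\norm{\hvec^{\qvec}-\hvec}_1\big)=K\Delta_1 .
\]

Now let $0<\lambda\le1/n$, and take $\pvec=\lambda\onevec$ and $\qvec=(\lambda-t)\onevec$. As $t\downarrow0$,
\begin{align*}
\TV(\Ber(\pvec),\Ber(\qvec))&\ge P_\emptyset(\qvec)-P_\emptyset(\pvec)=n(1-\lambda)^{n-1}t+O(t^2),\\
\Delta_1&=n(1-\lambda)^{n-2}(1-n\lambda)\,t+O(t^2).
\end{align*}
So $K$ is optimal for $\lambda<1/n$, and no finite constant works for $\lambda=1/n$.

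The lower bound $\frac12\Delta_1$ follows from the definition of TV. It is attained by $\pvec=(\lambda,0,0,\dots,0)$ and $\qvec=(0,\lambda,0,\dots,0)$, for which TV equals $\lambda$ and $\Delta_1=2\lambda$.
\end{proof}

\appendix

\section{The extremal quasi-symmetric pairs}

\begin{proof}[Proof of the equality statement in Corollary \ref{cor:quasi}]
The pairs described in the corollary have TV equal to $3/4$ and $\norm{\pvec-\qvec}_2=1/\sqrt2$, so they attain equality.

Conversely, suppose that a pair $\pvec\ne\qvec$ attains equality, and delete the coordinates where $p_i=q_i$. Since TV is at most $1$, we have $\norm{\pvec-\qvec}_2\le\sqrt8/3<1$. The vertex pair constructed in the proof of Theorem~\ref{thm:main}, with $\theta=1/2$, has the same $\delta_i$ and attains equality throughout \eqref{eq:final}. So \eqref{eq:G-l2} is an equality, for both $I$ and $J$, at every value of $(\eps_i)$ that has positive probability.

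For $j\ge1$, equality in \eqref{eq:G-l2} requires equality in \eqref{eq:G-int}, that is, $G(\tau_j)=9j/32$. We have $G(\tau_1)=4/15<9/32$, and $G(\tau_j)=\tau_j^2$ for $j\ge2$, so $j=2$. Strict concavity in \eqref{eq:concave} then forces both of the $d_i$ to equal $1/2$.

Thus $\sum_{i\in I}\eps_i\in\{0,2\}$ almost surely. All $a_i$ are positive, so $|I|\in\{0,2\}$. If $|I|=2$, the sum avoids the value $1$ only when $a_i=1$ on $I$, and then $\delta_i=d_i=1/2$ on $I$. The same holds for $J$. The sets $I$ and $J$ cannot both be nonempty, since $\norm{\pvec-\qvec}_2<1$. Hence exactly two coordinates remain, and $\delta_1=\delta_2=1/2$.

Return to the original pair, and reflect coordinates so that $q_i=p_i+\frac12$ with $p_i\in[0,\frac12]$. Summing the smaller of the two masses over the four atoms gives
\[
1-\TV(\Ber(\pvec),\Ber(\qvec))=\frac14+\frac12\min\Big\{p_1,\frac12-p_2\Big\}+\frac12\min\Big\{p_2,\frac12-p_1\Big\}.
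\]
So TV equals $3/4$ only if $\pvec=(0,0)$ and $\qvec=(\frac12,\frac12)$, or $\pvec=(\frac12,\frac12)$ and $\qvec=(1,1)$. Undoing the reflections gives the stated description.
\end{proof}

\end{document}
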